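# Sharp Bounds on Adversarial Transferability via Gradient Similarity and Model Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

*Adversarial transferability* is the tendency of a perturbation built for one classifier to fool another. In their work on TRS ensembles, Yang et al. bounded its probability using the attack radius $\epsilon$, the cosine similarity $S$ of the loss gradients, the gradient bound $B$ and the smoothness $\beta$. We ask two questions. *What is the true dependence on these parameters? When is smoothness needed?*

For attacks that optimize the surrogate loss, we replace the term $\epsilon B\sqrt{(1+S)/2}+\beta\epsilon^2$ in their upper bound by an explicit quantity $\Delta(S)\le \epsilon BS_++\frac12(1-S_+^2)\beta\epsilon^2$, where $S_+=\max(S,0)$. Its first-order part vanishes for orthogonal gradients, and the surrogate needs no smoothness bound. We prove that $\Delta(S)$ is the best possible value for all $\epsilon,B,\beta>0$ and all $S>-1$. We also show that their targeted lower bound is never positive where its proof applies, and we give a sharp replacement. For arbitrary attacks, we at least halve their upper bound, remove its smoothness assumption and extend it to $N$ models.

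## I. Introduction

Small input perturbations can change the predictions of neural networks [1], and a perturbation computed on a surrogate model often works on an unseen target [2]. One defense trains the members of an ensemble to have dissimilar loss gradients. Yang et al. [3] supported this defense with the following theorem, whose notation is recalled in Section II. If a surrogate $\mathcal F$ and a target $\mathcal G$ are $\beta$-smooth with gradients bounded by $B$, then the event $T$ that a targeted attack transfers satisfies

$$
\Pr(T)\le\frac{\xi_{\mathcal F}+\xi_{\mathcal G}}{\ell_{\min}-\epsilon B-\Big[\epsilon B\sqrt{(1+\overline S)/2}+\beta\epsilon^2\Big]}\tag{1}
$$

whenever the denominator is positive.

This bound gives little credit to diversity. For orthogonal linear models the bracket is still about $0.71\,\epsilon B$, although an optimal attack on one model leaves the corresponding loss of the other unchanged. *How much can an attack on the surrogate really move the loss of the target? Does the answer change if the attacker may use both models?*

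To answer the first question, we look at the adversarial example instead of the benign input. There, an optimal perturbation is exactly parallel to the surrogate's gradient, however curved the surrogate is. Its angle with the target's gradient is therefore given by the gradient similarity itself. To answer the second, we observe that dissimilar gradients reduce the Lipschitz constant of the summed loss.

**Contributions.**

1. For optimal attacks, we replace the bracket in (1) by its best possible value $\Delta(\overline S)$ and drop $\xi_{\mathcal F}$ (Theorem 2). The matching examples have one prescribed gradient cosine at every point and for every label (Theorem 3).
2. We show that the targeted lower bound of [3] is vacuous (Proposition 1), and we prove a lower bound with an optimal threshold (Theorems 1 and 3).
3. For arbitrary attacks, we prove a bound for $N$ models that needs no smoothness (Theorem 4). For $N=2$ it is always at most half of (1), and it is tight when $\overline S\ge-1/2$.

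### Related Work

The closest work is [3]. To our knowledge, (1) has remained the best upper bound in these parameters. Zhang et al. [4] restated the untargeted lower bound of [3] with data-dependent constants.

Demontis et al. [5] linearized both losses and found that the target's loss changes by $\epsilon$ times its gradient norm times the cosine. The first-order term in our bounds is theirs. We show that it survives for nonlinear models, and we determine the exact worst-case correction. Wu et al. [6] recently related directional mismatch to transfer, also in a linear model. Other analyses use Lipschitz constants alone [7], flatness [8] or the size and diversity of a surrogate ensemble [9].

The optimality condition that we use is standard, and Wang et al. [10] used it to measure the convergence of attacks. The norm of a sum of gradients appears in the certificates of Yang et al. [11] for smooth ensembles. Petrov et al. [12] certify ensembles from the range of their gradients. Theorem 4 builds on these two ideas. The quantity $\Delta$ is an infimal convolution of the classical Huber type.

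## II. Transferability of Optimal Perturbations

We first recall the framework of [3], then give the lower bound, the upper bound and the matching examples. Untargeted attacks are treated in Appendix A.

**Notations.** Inputs lie in $\mathcal X\subseteq\mathbb R^d$, labels lie in $\mathcal Y=\{1,\dots,C\}$, and norms are Euclidean. Probabilities refer to benign data $(x,y)\sim\mathcal D$. The closed ball of radius $\epsilon>0$ around each benign input lies in $\mathcal X$.

Models $\mathcal F,\mathcal G$ output probability vectors $f(z),g(z)$. The loss $\ell_{\mathcal F}(z,y)=\ell(f(z),y)\ge0$ is continuously differentiable in $z$, and $\mathcal F(z)$ is a label of smallest loss. The same holds for $\mathcal G$. A loss is *confidence-based* if $\ell(p,y)=\varphi(p_y)$ with $\varphi$ strictly decreasing. Cross-entropy is the case $\varphi=-\log$. We fix a target label $y_t$, with $y\ne y_t$ almost surely.

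*Which attacks do we consider?*

**Definition 1 (Attacks).** An *attack* is a measurable choice of $x'=x+\delta$ with $\|\delta\|\le\epsilon$. It is *optimal* if $\delta$ is a local minimizer of $\ell_{\mathcal F}(x+\delta,y_t)$ on this ball. It is *$(\alpha,\mathcal F)$-effective* if $\Pr(\mathcal F(x')=y_t)\ge1-\alpha$.

In [3, Definition 1], a targeted attack minimizes the surrogate loss, so it is optimal in this sense. The proof of (1) does not use this property. We cover attacks without it in Section III.

### A. Model Characteristics

**Definition 2 (Risks and Regularity).** Put

$$
\eta_{\mathcal F}=\Pr(\mathcal F(x)\ne y),\qquad \xi_{\mathcal F}=\mathbb E\,\ell_{\mathcal F}(x,y),\qquad \ell_{\min}(\mathcal F)=\inf_{x\text{ benign}}\ell_{\mathcal F}(x,y_t).
$$

The model is *$\beta$-smooth* if $\nabla\ell_{\mathcal F}(\cdot,y)$ is $\beta$-Lipschitz for every label. Its *gradients are bounded by $B$* if $\|\nabla\ell_{\mathcal F}\|\le B$ on $\mathcal X\times\mathcal Y$.

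We write $\ell_{\min}$ for the smallest $\ell_{\min}(\cdot)$ among the models considered. In [3] the infimum runs over all of $\mathcal X$. Restricting it to benign inputs only strengthens the upper bounds.

**Definition 3 (Gradient Similarity).** Let $S(z,y)$ be the cosine of the angle between $\nabla\ell_{\mathcal F}(z,y)$ and $\nabla\ell_{\mathcal G}(z,y)$. Its infimum and supremum over $\mathcal X\times\mathcal Y$ are $\underline S$ and $\overline S$.

This definition, taken from [3], presupposes nonzero gradients. We assume this throughout.

### B. Definition of Adversarial Transferability

**Definition 4 (Transferability).** The *transfer event* is

$$
T=\{\mathcal F(x)=\mathcal G(x)=y,\ \ \mathcal F(x')=\mathcal G(x')=y_t\}.
$$

### C. Lower Bound of Adversarial Transferability

For $\beta$-smooth models and an $(\alpha,\mathcal F)$-effective attack, [3, Theorem 1] states that

$$
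\Pr(T)\ge1-\alpha-\eta_{\mathcal F}-\eta_{\mathcal G}-\frac{\epsilon(1+\alpha)+(1-\alpha)\big(c_{\mathcal F}+\epsilon\sqrt{2-2\underline S}\big)}{c_{\mathcal G}+\epsilon},\tag{2}
$$

where

$$
c_{\mathcal F}=\max_x\frac{\min_j\ell_{\mathcal F}(x',j)-\ell_{\mathcal F}(x,y_t)+\beta\epsilon^2/2}{\|\nabla\ell_{\mathcal F}(x,y_t)\|},\qquad
c_{\mathcal G}=\min_x\frac{\min_j\ell_{\mathcal G}(x',j)-\ell_{\mathcal G}(x,y_t)-\beta\epsilon^2/2}{\|\nabla\ell_{\mathcal G}(x,y_t)\|}.
$$

Its proof applies Markov's inequality at the level $c_{\mathcal G}+\epsilon$, which must therefore be positive.

**Proposition 1.** *If $\alpha<1$ and $c_{\mathcal G}+\epsilon>0$, then the right side of (2) is at most $0$.*

We replace (2) by the following bound.

**Theorem 1 (Lower Bound for Optimal Targeted Attacks).** *Let $\mathcal G$ be $\beta$-smooth with a confidence-based loss, and let $\underline S\ge0$. Consider an optimal $(\alpha,\mathcal F)$-effective attack such that $\|\nabla\ell_{\mathcal G}(x',y_t)\|\ge b$ whenever $\mathcal G(x')\ne y_t$. Put $\Gamma=\epsilon b\,\underline S-\beta\epsilon^2/2$. Then*

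$$
\Pr(T)\ge1-\alpha-\eta_{\mathcal F}-\eta_{\mathcal G}-\Pr\big(\ell_{\mathcal G}(x,y_t)\ge\varphi(1/2)+\Gamma\big).
$$

Both results are proved in Appendix B. For the theorem, we identify the direction of $\delta$ from optimality and expand the target's loss around $x'$.

**Implications.** The last term counts the benign inputs whose margin $\ell_{\mathcal G}(x,y_t)-\varphi(1/2)$ is at least $\Gamma$. If there are none, and $\alpha=\eta_{\mathcal F}=\eta_{\mathcal G}=0$, the bound equals $1$. The only curvature that enters is that of the target.

### D. Upper Bound of Adversarial Transferability

For $S\in[-1,1]$ define

$$
\Delta(S)=\min_{0\le s\le\epsilon}\left\{\frac{\beta s^2}{2}+B\sqrt{\epsilon^2-2\epsilon s\sqrt{1-S_+^2}+s^2}\right\}.\tag{3}
$$

This function is nondecreasing in $S$. Taking $s=0$ and $s=\epsilon\sqrt{1-S_+^2}$ gives

$$
\Delta(S)\le\min\Big\{\epsilon B,\ \ \epsilon BS_++\tfrac12(1-S_+^2)\beta\epsilon^2\Big\}.\tag{4}
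$$

For $S\le0$, it equals $\beta\epsilon^2/2$ if $\beta\epsilon\le B$, and $\epsilon B-B^2/(2\beta)$ otherwise.

**Theorem 2 (Upper Bound for Optimal Targeted Attacks).** *Let $\mathcal G$ be $\beta$-smooth with gradients bounded by $B$, and consider an optimal attack on $\mathcal F$.*

*(a) Whenever the denominator is positive,*

$$
\Pr(T)\le\frac{\xi_{\mathcal G}}{\ell_{\min}(\mathcal G)-\epsilon B-\Delta(\overline S)}.
$$

*(b) If the loss is confidence-based, then for every radius $\epsilon$,*

$$
\Pr(T)\le\Pr\big(\ell_{\mathcal G}(x,y_t)\le\varphi(1/C)+\Delta(\overline S)\big).
$$

*For cross-entropy, this is at most $Ce^{\Delta(\overline S)}\xi_{\mathcal G}$.*

The proof is in Appendix C. We return from $x'$ to $x$ along two segments. The first has only a second-order cost, and the second is controlled by $B$.

**Implications.** Since $S_+\le\sqrt{(1+S)/2}$, inequality (4) shows that part (a) implies (1) for optimal attacks and all parameter values.

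For $\overline S\le0$, part (b) shows that *no* attack transfers as long as

$$
\beta\epsilon^2/2<\ell_{\min}(\mathcal G)-\varphi(1/C).
$$

This condition does not involve $B$, whereas (1) requires $\epsilon<\ell_{\min}/B$.

Part (b) and Theorem 1 do not use nonnegativity of the loss, and all functions $\varphi$ with $\varphi'<0$ give the same gradient directions. We may therefore measure $b$, $B$ and $\beta$ on the log-odds scale $\varphi(p)=\log\frac{1-p}{p}$. For two orthogonal binary logistic regressions this gives $\beta=0$, and hence $\Pr(T)=0$ at every radius.

The bounds also tolerate inexact optimization. Suppose that $\|\delta\|=\epsilon$ and that $\delta$ makes an angle at most $\omega$ with $-\nabla\ell_{\mathcal F}(x',y_t)$. By the triangle inequality for angles, the proof of Theorem 2 applies with $\cos\big((\arccos\overline S-\omega)_+\big)$ in place of $\overline S$.

### E. Tightness of the Bounds

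*Can $\Delta$ or $\Gamma$ be improved?* They cannot, even if the surrogate is also smooth and the cosine is constant.

Call two models on a planar disc an *$S$-pair* if the following hold:

- They share a confidence-based loss, are $\beta$-smooth and have $\eta_{\mathcal F}=\eta_{\mathcal G}=0$.
- $S(z,y)=S$ for every point $z$ and every label $y$.
- The surrogate loss $\ell_{\mathcal F}(\cdot,y_t)$ has a unique global minimizer $x'$ on each perturbation ball, and $\mathcal F(x')=y_t$.

We use this minimizer as the attack.

**Theorem 3 (Tightness).** *Let $\epsilon,B,\beta,b>0$ and $-1<S\le1$.*

1. *For every $m\in(0,\Delta(S))$, there is an $S$-pair with $C=4$ and gradients bounded by $B$ such that $\xi_{\mathcal G}=\ell_{\min}(\mathcal G)-\epsilon B-m$ and $\Pr(T)=1$.*
2. *For every $m\in(0,\Delta(S))$, there is an $S$-pair with $C=2$ and gradients bounded by $B$ such that $\ell_{\mathcal G}(x,y_t)=\varphi(1/2)+m$ almost surely and $\Pr(T)=1$.*
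3. *If $0\le S<1$, then for every $m>(\epsilon bS-\beta\epsilon^2/2)_+$ there is an $S$-pair with $C=2$ such that $\|\nabla\ell_{\mathcal G}(x',y_t)\|=b$ and $\ell_{\mathcal G}(x,y_t)=\varphi(1/2)+m$ almost surely, and $\Pr(T)=0$.*

The proof is in Appendix D. We first construct an extremal target. We then obtain the surrogate by rotating the target's gradient field and integrating the result.

**Implications.** Both forms of Theorem 2 become false if $\Delta$ is replaced by any smaller number. For $\underline S<1$, a nonnegative $\Gamma$ in Theorem 1 cannot be replaced by any larger number.

Since $\Delta(S)=\Delta(0)$ for $S<0$, negative similarity is no better than orthogonality in the worst case. This supports the absolute value in the TRS regularizer. Since $\Delta(S)\to\epsilon B$ as $\beta\to\infty$, orthogonality alone does not protect the target's loss. This confirms the intuition of [3, Figure 1].

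Theorem 2 uses the cosine at $x'$, and the cosine at $x$ cannot take its place. For example, let the losses for label $y_t$ be $-Bz_1$ for $\mathcal G$ and $-z_1^3-\lambda z_2$ for $\mathcal F$, up to constants. Their gradients are orthogonal at $x=0$. Yet as $\lambda\to0$, the global minimizer tends to $(\epsilon,0)$ and lowers the linear target's loss by almost $\epsilon B$. This suggests penalizing similarity at adversarial examples, which we have not tested experimentally.

## III. Ensemble Robustness against Arbitrary Attacks

We now allow any attack, including one that uses all base models $\mathcal F_1,\dots,\mathcal F_N$. For $1\le k\le N$, let $E_k$ be the event that at least $k$ of them predict $y_t$ at $x'$. Define $\kappa_k>0$ by

$$
\kappa_k^2=\max_{1\le j\le k}\big(j+j(j-1)S\big).
$$

**Theorem 4 (Upper Bound without Smoothness).** *Suppose all base models have gradients bounded by $B$, and every pair has $\overline S\le S$. Then every attack satisfies*

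$$
\Pr(E_k)\le\frac{\sum_{i=1}^N\xi_{\mathcal F_i}}{k\,\ell_{\min}-2\epsilon B\kappa_k}
$$

*whenever the denominator is positive. If $k=N\ge2$ and $-\frac1{2(N-1)}\le S\le1$, then the ratio of the two sides can be arbitrarily close to $1$, even with affine losses.*

The proof is in Appendix E.

**Implications.** For two models, $T\subseteq E_2$, so

$$
\Pr(T)\le\frac12\cdot\frac{\xi_{\mathcal F}+\xi_{\mathcal G}}{\ell_{\min}-\epsilon B\max\big\{1,\sqrt{2+2\overline S}\big\}}.
$$

The maximum is at most $1+\sqrt{(1+\overline S)/2}$. This bound is therefore at most half of (1), and it has no $\beta$. For $\overline S\ge-1/2$, no smoothness assumption can improve it. There is no conflict with Theorem 3, where the surrogate may have a very small margin.

For orthogonal models, the admissible radius $\sqrt k\,\ell_{\min}/(2B)$ grows with the number of votes that the attacker needs.

The proof uses the cosine along the whole segment from $x$ to $x'$. If the cosine is controlled only at benign inputs and the models are $\beta$-smooth, the same bound holds with $k\beta\epsilon^2$ subtracted from the denominator.

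## IV. Conclusion

We determined the exact worst-case amount by which an optimal attack on one model can move the loss of another in its favor. It is linear in the positive part of the gradient similarity to first order, and the correction depends only on the target. Against arbitrary attacks, dissimilar gradients give a bound that needs no smoothness.

Our tightness results concern the full class of losses and input spaces above, and Theorem 3 concerns bounds that ignore the surrogate's loss values. Better constants may be possible for a fixed loss such as cross-entropy. The exact two-model bound for arbitrary attacks with $\overline S<-1/2$ is left open.

## Appendix

Appendix A states the untargeted results. Appendices B and C prove the lower and upper bounds, Appendix D proves their tightness, and Appendix E treats ensembles. We repeatedly use Taylor's inequality: if $\nabla u$ is $\beta$-Lipschitz on the segment $[z,z']$, then

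$$
|u(z')-u(z)-\nabla u(z)\cdot(z'-z)|\le\tfrac\beta2\|z'-z\|^2.\tag{5}
$$

### A. Additional Results for Untargeted Attacks

An untargeted attack is optimal if it locally maximizes $\ell_{\mathcal F}(x+\delta,y)$ on the ball. In the definitions of effectiveness, $T$ and $E_k$, predicting $y_t$ at $x'$ is replaced by predicting any label other than $y$. Now $\ell_{\min}(\mathcal G)$ is the infimum of $\ell_{\mathcal G}(x,j)$ over benign $(x,y)$ and $j\ne y$.

Put $\tau_{\mathcal G}=\ell_{\min}(\mathcal G)-\epsilon B$. For a confidence-based loss, one may instead take $\tau_{\mathcal G}=\varphi(1/2)$.

**Theorem 5 (Untargeted Attacks).** *The following hold whenever the denominators are positive.*

*(a) In the setting of Theorem 1, with the gradient condition replaced by $\|\nabla\ell_{\mathcal G}(x',y)\|\ge b$ whenever $\mathcal G(x')=y$,*

$$
\Pr(T)\ge1-\alpha-\eta_{\mathcal F}-\eta_{\mathcal G}-\Pr\big(\ell_{\mathcal G}(x,y)\le\varphi(1/C)-\Gamma\big).
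$$

*(b) In the setting of Theorem 2, $\Pr(T)\le\xi_{\mathcal G}/(\tau_{\mathcal G}-\Delta(\overline S))$.*

*(c) In the setting of Theorem 4, $\Pr(E_k)\le\sum_i\xi_{\mathcal F_i}\big/\big(k\min_i\tau_{\mathcal F_i}-\epsilon B\kappa_k\big)$.*

Each part is proved after its targeted counterpart.

### B. Proof of the Lower Bounds (Proposition 1, Theorems 1 and 5(a))

We begin with the standard optimality condition on a ball.

**Lemma 1.** *Let $w$ be continuously differentiable, and let $\delta$ locally maximize $w(x+\delta)$ on $\|\delta\|\le\epsilon$. If $\nabla w(x')\ne0$, then $\delta=\epsilon\nabla w(x')/\|\nabla w(x')\|$.*

*Proof.* An interior maximizer has zero gradient, so $\|\delta\|=\epsilon$. Derivatives tangent to the sphere vanish, so $\nabla w(x')=\lambda\delta$ with $\lambda\ne0$. A small move toward $x$ cannot increase $w$, so $\lambda>0$. ∎

*Proof of Theorem 1.* Put $u=-\ell_{\mathcal G}(\cdot,y_t)$ and $w=-\ell_{\mathcal F}(\cdot,y_t)$. By (5) at $x'$ and Lemma 1,

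$$
u(x')-u(x)\ge\nabla u(x')\cdot\delta-\tfrac12\beta\epsilon^2\ge\epsilon\,\underline S\,\|\nabla u(x')\|-\tfrac12\beta\epsilon^2.\tag{6}
$$

Suppose $\mathcal G(x')\ne y_t$. Another label then has confidence at least $g_{y_t}(x')$, so $g_{y_t}(x')\le1/2$. Hence (6) gives

$$
\ell_{\mathcal G}(x,y_t)\ge\ell_{\mathcal G}(x',y_t)+\Gamma\ge\varphi(1/2)+\Gamma.
$$

The other three conditions defining $T$ fail with probabilities at most $\eta_{\mathcal F}$, $\eta_{\mathcal G}$ and $\alpha$. A union bound finishes the proof. ∎

*Proof of Theorem 5(a).* Inequality (6) holds with $u=\ell_{\mathcal G}(\cdot,y)$ and $w=\ell_{\mathcal F}(\cdot,y)$. If $\mathcal G(x')=y$, then $g_y(x')\ge1/C$, so $\ell_{\mathcal G}(x,y)\le\varphi(1/C)-\Gamma$. Apply the same union bound. ∎

*Proof of Proposition 1.* Since $\alpha<1$, some benign $x$ has $\mathcal F(x')=y_t$. Let $n_{\mathcal F},n_{\mathcal G}$ be the normalized loss gradients at $(x,y_t)$.

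We have $\min_j\ell_{\mathcal F}(x',j)=\ell_{\mathcal F}(x',y_t)$, so (5) gives $c_{\mathcal F}\ge\delta\cdot n_{\mathcal F}$. We also have $\min_j\ell_{\mathcal G}(x',j)\le\ell_{\mathcal G}(x',y_t)$, so (5) gives $c_{\mathcal G}\le\delta\cdot n_{\mathcal G}$. Since $\|n_{\mathcal F}-n_{\mathcal G}\|\le\sqrt{2-2\underline S}$, it follows that

$$
c_{\mathcal G}\le\epsilon\qquad\text{and}\qquad c_{\mathcal G}\le c_{\mathcal F}+\epsilon\sqrt{2-2\underline S}.
$$

The numerator in (2) therefore satisfies

$$
2\epsilon\alpha+(1-\alpha)\big(\epsilon+c_{\mathcal F}+\epsilon\sqrt{2-2\underline S}\big)\ge\alpha(\epsilon+c_{\mathcal G})+(1-\alpha)(\epsilon+c_{\mathcal G}).
$$

Thus the fraction in (2) is at least $1$. ∎

### C. Proof of the Upper Bounds (Theorems 2 and 5(b))

**Lemma 2.** *Suppose $\nabla u$ is $\beta$-Lipschitz and bounded by $B$ on the ball of radius $\epsilon$ around $x$. Let $\|\delta\|=\epsilon$, and let $\sigma$ be the cosine between $\delta$ and $v=\nabla u(x')\ne0$. Then $u(x')-u(x)\le\Delta(\sigma)$.*

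*Proof.* If $\sigma=1$, then $\Delta(\sigma)=\epsilon B$ and the gradient bound suffices. Otherwise put $r=\epsilon\sqrt{1-\sigma_+^2}$. If $\sigma\le0$, let $n=\delta/\epsilon$. If $0<\sigma<1$, let $n$ be the normalized component of $\delta$ orthogonal to $v$. In both cases $n\cdot v\le0$ and $n\cdot\delta=r$.

For $0\le s\le r$, the point $z=x'-sn$ satisfies $\|z-x\|^2=\epsilon^2-2sr+s^2\le\epsilon^2$, so it lies in the ball. By (5) and the gradient bound,

$$
u(x')-u(z)\le s\,n\cdot v+\tfrac12\beta s^2\le\tfrac12\beta s^2,\qquad u(z)-u(x)\le B\sqrt{\epsilon^2-2sr+s^2}.
$$

Add these inequalities and minimize over $s\in[0,r]$. Both terms are nondecreasing for $s\ge r$, so this minimum equals (3). ∎

*Proof of Theorem 2.* Take $u=-\ell_{\mathcal G}(\cdot,y_t)$ and $w=-\ell_{\mathcal F}(\cdot,y_t)$. By Lemma 1, $\|\delta\|=\epsilon$ and the cosine between $\delta$ and $\nabla u(x')$ is $S(x',y_t)\le\overline S$. Write $\Delta=\Delta(\overline S)$. Lemma 2 and monotonicity give

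$$
\ell_{\mathcal G}(x',y_t)\ge\ell_{\mathcal G}(x,y_t)-\Delta.\tag{7}
$$

On $T$ we have $\mathcal G(x')=y_t$, and hence

$$
\ell_{\mathcal G}(x,y)+\epsilon B\ge\ell_{\mathcal G}(x',y)\ge\ell_{\mathcal G}(x',y_t)\ge\ell_{\min}(\mathcal G)-\Delta.
$$

Markov's inequality for $\ell_{\mathcal G}(x,y)$ proves (a).

For a confidence-based loss, $\mathcal G(x')=y_t$ implies $g_{y_t}(x')\ge1/C$. Then (7) gives $\ell_{\mathcal G}(x,y_t)\le\varphi(1/C)+\Delta$, which proves (b). For cross-entropy, this event implies

$$
\ell_{\mathcal G}(x,y)\ge1-g_y(x)\ge g_{y_t}(x)\ge e^{-\Delta}/C,
$$

and Markov's inequality gives the last claim. ∎

*Proof of Theorem 5(b).* Suppose $\mathcal G(x')=j\ne y$. Then $\ell_{\mathcal G}(x',y)\ge\ell_{\mathcal G}(x',j)\ge\ell_{\min}(\mathcal G)-\epsilon B$. For a confidence-based loss we also have $g_y(x')\le1/2$. With either choice of $\tau_{\mathcal G}$,

$$
\mathcal G(x')\ne y\quad\Longrightarrow\quad\ell_{\mathcal G}(x',y)\ge\tau_{\mathcal G}.\tag{8}
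$$

Apply Lemmas 1 and 2 with $w=\ell_{\mathcal F}(\cdot,y)$ and $u=\ell_{\mathcal G}(\cdot,y)$. On $T$ they give $\ell_{\mathcal G}(x,y)\ge\tau_{\mathcal G}-\Delta(\overline S)$. Markov's inequality finishes the proof. ∎

### D. Proof of Tightness (Theorem 3)

We work in $\mathbb R^2$ with $x=0$ and $x'=\epsilon e_1$. Put $\theta=\arccos S$ and $\nu=(\cos\theta,\sin\theta)$. Let $R$ be the rotation by $-\theta$, so that $R\nu=e_1$.

The first lemma builds the surrogate from the target by the method of characteristics.

**Lemma 3.** *Let $u\in C^\infty(\mathbb R^2)$ have a bounded gradient, with $\inf_z\nabla u(z)\cdot e>0$ for some unit vector $e$. Put $U=R\nabla u$, and assume one of the following:*

- *(A) $U$ is a positive multiple of $e_1$ on the line $z_1=\epsilon$.*
- *(B) $U$ is a positive multiple of $e_1$ on the half-line $\{z_1=\epsilon,\ z_2\le0\}$, and $U_2\le0$ everywhere.*

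*Then there is $w\in C^\infty(\mathbb R^2)$ such that $\nabla w$ is everywhere a positive multiple of $U$, and $w(z)<w(x')$ whenever $z_1<\epsilon$.*

*Proof.* Take orthonormal coordinates $(p,q)$ with the $p$-axis along $Re$. The component $U_p$ is bounded below by a positive constant, so $V=-U_q/U_p$ is smooth and bounded. The equation $P'(q)=V(P(q),q)$ thus has a unique solution through each point, defined for all $q$.

Let $w(p,q)$ be the value $P(0)$ of the solution through $(p,q)$. By smooth dependence on initial conditions, $w$ is smooth. The scalar variational equation gives $\partial_pw>0$. Since $w$ is constant along solutions, $\partial_qw=-V\partial_pw$. Hence $\nabla w=(\partial_pw/U_p)\,U$.

Each level set of $w$ is the graph of one solution. Parametrize the level set through $x'$ by arclength. In the original coordinates,

$$
\gamma(0)=x',\qquad\gamma'=(-U_2,U_1)/\|U\|.
$$

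In case (A), uniqueness for this equation gives $\gamma(t)=(\epsilon,t)$ for all $t$. In case (B), the same holds for $t\le0$, and $\gamma_1$ is nondecreasing. In both cases the level set lies in $\{z_1\ge\epsilon\}$.

Therefore $w-w(x')$ has no zero in the connected half-plane $\{z_1<\epsilon\}$. It is negative there because $\partial_1w(x')>0$. ∎

**Lemma 4.** *For every $m<\Delta(S)$, some $u$ satisfies the hypotheses of Lemma 3 together with $\|\nabla u\|\le B$, $\|\nabla^2u\|_{\mathrm{op}}\le\beta$ and $u(x')-u(0)>m$.*

*Proof.* For $S=1$, take $u=Bz_1$. Otherwise we choose $a,c>0$ and a unit vector $n$ below. Let $h$ be the convolution of $t\mapsto\min(\beta t_+,a)$ with a smooth probability density supported in $[0,\zeta]$. Then $h=0$ on $(-\infty,0]$, $0\le h\le a$ and $0\le h'\le\beta$. Define

$$
u(z)=c\,\nu\cdot z-\int_0^{n\cdot(x'-z)}h(t)\,dt,\qquad\text{so that}\qquad\nabla u(z)=c\nu+h\big(n\cdot(x'-z)\big)\,n.
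$$

The Hessian is $-h'nn^\top$, which has norm at most $\beta$. For $n\cdot x'>0$, letting $\zeta\to0$ gives

$$
u(x')-u(0)\longrightarrow c\epsilon S+\int_0^{n\cdot x'}\min(\beta t,a)\,dt.\tag{9}
$$

*Case $-1<S\le0$.* Take $n=e_1$, $0<c<B$ and $a=B-c$. Then $\|\nabla u\|\le B$ and $\nabla u\cdot e_2=c\sin\theta>0$. On the line $z_1=\epsilon$ we have $U=ce_1$, so (A) holds. As $c\to0$, the right side of (9) tends to $\int_0^\epsilon\min(\beta t,B)\,dt=\Delta(S)$.

*Case $0<S<1$.* Take $n=(\sin\theta,-\cos\theta)$, which is orthogonal to $\nu$. Put $r=n\cdot x'=\epsilon\sin\theta$. The objective in (3) is $\beta s^2/2+BL(s)$, where $L(s)=\sqrt{\epsilon^2S^2+(r-s)^2}$. Its derivative is negative at $0$ and positive for $s\ge r$. A minimizer $s$ therefore lies in $(0,r)$ and satisfies $\beta s=B(r-s)/L(s)$. Set

$$
a=\beta s=\frac{B(r-s)}{L(s)},\qquad c=\frac{B\epsilon S}{L(s)}.
$$

Then $\|\nabla u\|^2\le a^2+c^2=B^2$ and $\nabla u\cdot\nu=c>0$. Since $Rn=-e_2$, we have $U=ce_1-he_2$. At $z=(\epsilon,z_2)$ with $z_2\le0$, the argument of $h$ is $z_2\cos\theta\le0$. Thus (B) holds. Finally, the right side of (9) equals

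$$
c\epsilon S+\tfrac12\beta s^2+a(r-s)=\tfrac12\beta s^2+BL(s)=\Delta(S).\qquad∎
$$

*Proof of Theorem 3.* Let $\mathcal X$ be the disc of radius $2\epsilon$ around $0$, and let $\mathcal D$ be the point mass at $(0,y)$.

For parts 1 and 2, take $u$ from Lemma 4. For part 3, take $u$ with

$$
\nabla u(z)=b\nu-h(\epsilon-z_1)e_1,
$$

where $h$ is smooth and bounded, $|h'|\le\beta$, and $h(t)=\beta t$ on $[0,\epsilon]$. This function satisfies (A) and $\nabla u\cdot e_2=b\sin\theta>0$. It also has $\|\nabla u(x')\|=b$ and $u(x')-u(0)=\epsilon bS-\beta\epsilon^2/2<m$.

In each case take $w$ from Lemma 3, and normalize $u(0)=w(0)=0$. Multiply $w$ by a small positive constant so that $\|\nabla w\|\le B$ and $\|\nabla^2w\|_{\mathrm{op}}\le\beta$ on $\mathcal X$. The cosine between $\nabla u$ and $\nabla w$ is identically $S$, and $x'$ is the unique maximizer of $w$ on the perturbation ball.

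Put $\mu=w(x')/2>0$. We use the loss $\varphi(p)=M(1-p)$, with $M$ large enough that all confidences below lie in $(0,1)$ on $\mathcal X$.

*Parts 2 and 3.* Set

$$
g_{y_t}=\frac12+\frac{u-m}{M},\qquad f_{y_t}=\frac12+\frac{w-\mu}{M},\qquad g_y=1-g_{y_t},\qquad f_y=1-f_{y_t}.
$$

The loss gradients are $-\nabla u,-\nabla w$ for label $y_t$ and $\nabla u,\nabla w$ for label $y$. Both models predict $y$ at $0$, and $\mathcal F(x')=y_t$. This is an $S$-pair with $\ell_{\mathcal G}(0,y_t)=\varphi(1/2)+m$. The attack transfers in part 2, where $u(x')>m$. It fails in part 3, where $u(x')<m$.

*Part 1.* Name the four labels $y_t,y,y_3,y_4$, and fix $0<\lambda<\min(B,\mu/\epsilon)$. Set

$$
g_{y_t}=\frac38+\frac{u-\epsilon B-m}{M},\quad g_y=\frac38-\frac{Bz_1}{M},\quad f_{y_t}=\frac38+\frac{w-\mu}{M},\quad f_y=\frac38-\frac{\lambda\,\nu\cdot z}{M}.
$$

Put $g_{y_3}=\frac12-g_{y_t}$ and $g_{y_4}=\frac12-g_y$, and likewise for $f$. For large $M$, the labels $y_3,y_4$ are never predicted.

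All losses are $\beta$-smooth with gradients bounded by $B$, and the cosine is $S$ for each label. Both models predict $y$ at $0$. Both predict $y_t$ at $x'$, since $u(x')>m$ and $\mu>-\lambda\epsilon S$. Finally, $\xi_{\mathcal G}=5M/8$ and $\ell_{\min}(\mathcal G)=5M/8+\epsilon B+m$. ∎

### E. Proof of the Ensemble Bounds (Theorems 4 and 5(c))

**Lemma 5.** *If $v_1,\dots,v_k$ have norms at most $B$ and pairwise cosines at most $S$, then $\|\sum_iv_i\|\le B\kappa_k$.*

*Proof.* With $\rho_i=\|v_i\|$, we have

$$
\Big\|\sum_iv_i\Big\|^2\le\sum_i\rho_i^2+S\sum_{i\ne j}\rho_i\rho_j.
$$

The right side is convex in each $\rho_i$ separately, so its maximum over $[0,B]^k$ is attained at a vertex. At a vertex with $j$ nonzero coordinates, it equals $B^2(j+j(j-1)S)$. ∎

*Proof of Theorem 4.* On $E_k$, choose a set $K$ of $k$ models that predict $y_t$ at $x'$, and put $L_K=\sum_{i\in K}\ell_{\mathcal F_i}$. By Lemma 5, $L_K(\cdot,j)$ is $B\kappa_k$-Lipschitz on the perturbation ball for each label $j$. Therefore

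$$
L_K(x,y)+\epsilon B\kappa_k\ge L_K(x',y)\ge L_K(x',y_t)\ge k\ell_{\min}-\epsilon B\kappa_k.\tag{10}
$$

Since losses are nonnegative, $E_k$ implies $\sum_{i=1}^N\ell_{\mathcal F_i}(x,y)\ge k\ell_{\min}-2\epsilon B\kappa_k$. Markov's inequality proves the bound.

If the cosine is controlled only at $x$ and the models are $\beta$-smooth, use (5) at $x$ in the first and last steps of (10). Each step costs a further $k\beta\epsilon^2/2$, which gives the variant stated in Section III.

For tightness, note that $j+j(j-1)S$ has increments $1+2jS\ge0$ for $j<N$. Hence $\kappa_N^2=N+N(N-1)S$. The matrix with diagonal entries $1$ and off-diagonal entries $S$ is positive semidefinite, so there are unit vectors $a_1,\dots,a_N\in\mathbb R^N$ with pairwise inner products $S$.

Let $\mathcal X$ be the ball of radius $2\epsilon$ around $0$, and let $\mathcal D$ be the point mass at $(0,y)$. Use two labels and $\varphi(p)=M(1-p)$, with $M$ large and fixed. For $0<m<\epsilon B\kappa_N/N$, let model $i$ give label $y_t$ the confidence

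$$
\frac12+\frac{B\,a_i\cdot z-m}{M}.
$$

The perturbation $\delta=\epsilon\sum_ia_i/\kappa_N$ has norm $\epsilon$ and satisfies $Ba_i\cdot\delta=\epsilon B\kappa_N/N>m$ for all $i$. Every model thus predicts $y$ at $0$ and $y_t$ at $\delta$, so $\Pr(E_N)=1$. The bound equals

$$
\frac{N(M/2-m)}{N(M/2+m)-2\epsilon B\kappa_N},
$$

which tends to $1$ as $m\uparrow\epsilon B\kappa_N/N$. ∎

*Proof of Theorem 5(c).* Choose a set $K$ of $k$ models that misclassify $x'$. Implication (8) uses no smoothness, so it gives $L_K(x',y)\ge k\min_i\tau_{\mathcal F_i}$. By Lemma 5, $L_K(x,y)\ge k\min_i\tau_{\mathcal F_i}-\epsilon B\kappa_k$. Apply Markov's inequality to the sum of all $N$ losses. ∎
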